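# Scalar field restricted Boltzmann machine with interactions: continuum limit and an anomalous coupling in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian restricted Boltzmann machine (RBM) with $N_h$ hidden nodes keeps the $N_h$ lowest modes of a free field. We ask whether this regulator survives interactions. We study RBMs with Gaussian hidden nodes and a common quartic potential on the $N_v$ visible nodes, at the global maximum of the exact likelihood. The target is lattice $\phi^4$ theory with coupling $\lambda$, on a torus of fixed physical size in $d$ dimensions. Suppose that $N_h$ is fixed, does not split a degenerate level, and is large enough if $d=2$. We prove that the generated field has a $\phi^4$ continuum limit with a sharp cutoff, below which its propagator equals that of the target. For $d=2$ the target is recovered as $N_h\to\infty$. For $d=3$ the coupling is $Z\lambda$, where $Z=\sum_x[G(x)/G(0)]^4>1.08$ and $G$ is the massless lattice propagator. The learnt quartic parameter carries this factor for every odd $N_h=o(N_v)$. For $d=4$, where we assume weak coupling, the limit at fixed $N_h$ is interacting even when that of the target is free.

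## I. INTRODUCTION

Generative models are increasingly used to produce configurations in lattice field theory. A model of limited size cannot reproduce every mode. This is harmless if the limitation acts as a regulator, so that the intended continuum theory is recovered as the model grows.

Aarts, Lucini and Park [1] showed that the Gaussian RBM behaves in this way. It learns the infrared part of the spectrum and replaces the rest by a constant; see also Refs. [2,3]. To include interactions they proposed a $\phi^4$ term on the visible nodes, following Ref. [4], and left its analysis open. Non-Gaussian RBMs with low-rank weights have been treated with mean-field methods [5], and the relation between RBMs and the renormalisation group has been much debated [6,7]. To our knowledge, the continuum limit of an RBM trained on an interacting theory has not been determined.

Here we determine it for the machine proposed in Ref. [1], assuming that training reaches the global maximum of the exact likelihood. The machine selects the infrared modes and learns their full propagator. In two dimensions it is a valid regulator. In three dimensions it learns the wrong coupling, by a finite factor that persists for all odd $N_h\ll N_v$. In four dimensions, at weak coupling and fixed $N_h$, it produces an interaction that is absent from the continuum target.

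The mechanism can be seen in perturbation theory. Training matches the fourth cumulant on a single site, which at first order is $-24g\sum_xC(x)^4$, with $g$ the lattice coupling and $C$ the propagator. For $d=2$ this sum is dominated by long distances. For $d\geq3$ it is dominated by the lattice scale, where the machine has replaced $C$ by a contact term. The machine makes up for the missing terms by increasing $g$, and the increased coupling then acts on the infrared modes. Our proofs are nonperturbative, and for $d=2,3$ they hold for every $\lambda>0$.

Related effects are known elsewhere. Ultraviolet modes can dominate global measures of the quality of a sampler [8], and the likelihood of low-rank spatial models [9]. Maximum likelihood gives biased effective coefficients for multiscale diffusions [10]. The diagram above is also the one that makes the $\phi^4_3$ measure singular with respect to the free field [11,12].

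The outline is as follows. Sec. II defines the model and states the results, and Sec. III analyses the visible potential. The three-dimensional coupling is computed in Sec. IV. The continuum limit is derived in Sec. V and completed for two dimensions in Sec. VI. Two appendices contain bounds on the target and a stability estimate.

## II. INTERACTING FIELDS ON A BIPARTITE GRAPH

### A. The machine

The visible nodes are the $N=N_v=n^d$ sites of $(\mathbb Z/n\mathbb Z)^d$, with $n$ even. There are $r=N_h$ hidden nodes, and the action is

$$S(\phi,h)=\sum_x\Big(\tfrac12\mu^2\phi_x^2+g\phi_x^4\Big)+\tfrac12h^Th-\phi^TWh. \tag{1}$$

The learnable parameters are $\mu^2\in\mathbb R$, $g\geq0$ and an arbitrary $N\times r$ matrix $W$, subject only to normalisability. We write $q\propto e^{-S}$ for the joint distribution and also for its visible marginal.

For a target $p$, the log-likelihood is $\mathcal L=\langle\log q(\phi)\rangle_p$. A sequence of machines is called *trained* if $\mathcal L\geq\sup\mathcal L-o(1)$ as $n\to\infty$. We write $\lesssim$ for bounds up to a constant independent of $n$, and $\asymp$ for such bounds in both directions.

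### B. The target theory

The target is

$$p(\phi)\propto\exp\Big(-\tfrac12\phi^T(-\Delta+m_n^2)\phi-g_n\sum_x\phi_x^4\Big),\qquad g_n=\lambda n^{d-4}, \tag{2}$$

with $\Delta$ the nearest-neighbour Laplacian. In terms of the field $\Phi(x/n)=n^{d/2-1}\phi_x$ on the unit torus, the interaction is the lattice version of $\lambda\int\Phi^4$.

Let $e_k$ be the real orthonormal Fourier modes, with cosine and sine labelled by the integer momenta $k$ and $-k$. The Fourier coefficients of $\Phi$ are $\Phi_k=e_k^T\phi/n$. The matrix $C_{xy}=C(x-y)=\langle\phi_x\phi_y\rangle_p$ has eigenvalues $C_k$. We put $\|C\|_j^j=\sum_x|C(x)|^j$ and

$$\langle\phi_x^2\rangle_p=s,\qquad\langle\phi_x^4\rangle_p=3s^2-24u_p .$$

The following assumptions are made throughout.

* For $d=2$, $\lambda>0$ is arbitrary and $m_n^2=(m^2-12\lambda w_n)/n^2$, with $m>0$ and $w_n=(-\Delta+m^2/n^2)^{-1}_{00}$. This is Wick ordering.
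* For $d=3$, $\lambda>0$ is arbitrary and $m_n^2$ is any sequence for which $C_0/n^2\to c_0\in(0,\infty)$.
* For $d=4$, the condition on $m_n^2$ is the same as for $d=3$, and $\lambda>0$ is sufficiently small.

Let $\hat k^2=\sum_j4\sin^2(\pi k_j/n)$, and let $G=(-\Delta)^{-1}$ on $\mathbb Z^3$. Define

$$Z=\sum_{x\in\mathbb Z^3}\left(\frac{G(x)}{G(0)}\right)^4. \tag{3}$$

On the six neighbours of the origin the ratio is Pólya's return probability $0.3405\ldots$, so $Z>1.08$. A numerical estimate is $Z\approx1.18$.

**Lemma 1.** *One has $C_k\leq C_0$ and $C_k\lesssim n^2/(1+|k|^2)$. Moreover, $\|C\|_2^2\lesssim n^{4-d}$ for $d=2,3$ and $\|C\|_2^2\lesssim\log n$ for $d=4$.*

* *For $d=2$, $s\asymp\log n$ and $u_p$ converges.*
* *For $d=3$, $s\to G(0)$ and $u_p/(g_ns^4)\to Z$. For $k\ne0$, $0\leq C_k^{-1}-\hat k^2\lesssim n^{-2}\log^2n$.*
* *For $d=4$, $s\asymp1$ and $u_p\asymp\lambda$, with absolute constants for large $n$.*

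The proof is in Appendix A. We pass to a subsequence along which all $c_k=\lim C_k/n^2$ exist and, for $d=4$, $s$ and $u_p$ converge.

### C. Results

We call $r$ *admissible* if the $r$th largest $c_k$ strictly exceeds the next one. Such an $r$ is odd. Admissible values exist because $c_0>0$ and $c_k\to0$. There are infinitely many whenever $\sum_kc_k=\infty$, as in the standard constructions [14,15,16].

For admissible $r$, let $V_r\simeq\mathbb R^r$ be the span of the $r$ leading continuum modes. Let $\mathsf c$ be the diagonal matrix of their $c_k$. For $t>0$, define on $V_r$

$$\nu_{r,t}(d\Phi)\propto\exp\Big(-\tfrac12\Phi^TK\Phi-t\int\Phi^4\Big)d\Phi,\qquad\langle\Phi\Phi^T\rangle_{\nu_{r,t}}=\mathsf c. \tag{4}$$

The second condition determines the symmetric matrix $K$ uniquely, and smoothly in $t$. This is because the mean map of a regular exponential family is a diffeomorphism onto the interior of its convex support [17]. Thus $\nu_{r,t}$ is the cutoff $\phi^4$ theory with coupling $t$ and with the exact propagator of the target.

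**Theorem 1.** *Fix an admissible $r$, sufficiently large if $d=2$. For trained machines, every finite family of coefficients $\Phi_k$ converges in law to the same family under $\nu_{r,\lambda_*}$. In particular, the modes outside $V_r$ vanish. The coupling $\lambda_*$ is as follows.*

*(a) For $d=2$, $\lambda_*=\lambda_r$ depends on $r$. As $r\to\infty$, $\lambda_r\to\lambda$ and $KL(p_r\|\nu_{r,\lambda_r})\to0$, where $p_r$ is the marginal of the continuum $\phi^4_2$ measure on $V_r$.*

*(b) For $d=3$, $\lambda_*=Z\lambda$.*

*(c) For $d=4$, $\lambda_*=\lim u_p/s^4>0$.*

Part (c) should be compared with Theorem 1.3 of Ref. [16]. That theorem takes small $\lambda$, $n$ a power of a large integer, and suitably tuned masses. It shows that the target converges, with all moments, to a multiple of the massive free field.

In three dimensions the number of hidden nodes may also grow with the lattice.

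**Theorem 2.** *Let $d=3$, and let $r=r_n$ be odd with $r/N\to0$. Every sequence of machines with $\mathcal L\geq\sup\mathcal L-o(n)$ satisfies $g/g_n\to Z$.*

We take $r$ odd so that no sine is separated from its cosine. By a diagonal argument, $g/g_n$ also stays close to $Z$ at any sufficiently small fixed ratio $N_h/N_v$. For $N_h=N_v$, on the other hand, the target is represented exactly with $g=g_n$.

The factor $Z$ is visible in the generated field. Consider the renormalised coupling at zero momentum,

$$\lambda_R=\frac{3\langle\Phi_0^2\rangle^2-\langle\Phi_0^4\rangle}{24\langle\Phi_0^2\rangle^4}.$$

**Corollary 3.** *Let $d=3$ and let $r$ be admissible.*

*(a) The target has $\lambda_R=\lambda+O(\lambda^2)$ for large $n$, whereas the limit of the trained machines has $\lambda_R=Z\lambda+O(\lambda^2)$. The constants depend only on $r$ and $c_0$.*

*(b) If $g$ is held at $g_n$ and only $\mu^2$ and $W$ are trained, the limit is $\nu_{r,\lambda}$.*

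## III. TRAINING THE VISIBLE POTENTIAL

Let $\rho\propto e^{-\mu^2\phi^2/2-g\phi^4}$ be the distribution of an isolated visible node. We denote its variance by $\sigma^2$ and its fourth moment by $3\sigma^4-24u$, and put $\hat g=g\sigma^4$. Every pair $\sigma^2>0$, $g\geq0$ occurs.

Let $\psi(J)=\log\langle e^{J\phi}\rangle_\rho$, and let $\mathcal N$ denote the standard Gaussian measure. Then

$$\mathcal L=N\ell+\Gamma,\qquad\ell=\langle\log\rho(\phi_x)\rangle_p,\qquad\Gamma=\tfrac12\operatorname{tr}W^TCW-\log\mathcal Z, \tag{5}$$

where

$$\mathcal Z=\int\rho^{\otimes N}(d\phi)\,e^{|W^T\phi|^2/2}=\int\mathcal N(dh)\,e^{\sum_x\psi((Wh)_x)}. \tag{6}$$

The term $\Gamma$ is the gain due to the hidden layer.

### A. A single node

Let $I$ be the Legendre transform of $\psi$. Then $I(\zeta)$ is the least value of $KL(\cdot\|\rho)$ among distributions of mean $\zeta$. It is attained by an exponential tilt of $\rho$, which we call $\rho_\zeta$.

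**Lemma 2.** *The following hold, with absolute constants.*

*(a) One has $\psi''\leq\sigma^2$, and $D(J)=\tfrac12\sigma^2J^2-\psi(J)$ satisfies $uJ^4/(1+\sqrt{2u}\,J^2)\leq D(J)\leq uJ^4$.*

*(b) One has $g\sigma^8(1-O(\hat g))\leq u\leq g\sigma^8$, and $\hat\mu^2\equiv\mu^2+12g\sigma^2=(1+96gu)/\sigma^2$.*

*(c) One has $I(\zeta)\leq\tfrac12\hat\mu^2\zeta^2+g\zeta^4$. The function $I_4(\zeta)=I(\zeta)-\zeta^2/2\sigma^2$ satisfies $0\leq I_4\lesssim g\zeta^4$. For small $|\zeta|/\sigma$ it equals $(1+O(\zeta^2/\sigma^2))\,u\zeta^4/\sigma^8$.*

*(d) If $\hat g\to0$ and $\sigma^2/s\to1$, then*

$$\ell=-\tfrac12\log2\pi\sigma^2-\frac s{2\sigma^2}+g\big[24u_p-3(s-\sigma^2)^2\big]-(12+o(1))\hat g^2. \tag{7}$$

*Proof.* The case $g=0$ is immediate. For $g>0$, the Lee–Yang theorem [18] gives $\psi(J)=\sum_j\log(1+a_jJ^2)$ with $a_j>0$. Hence $\sigma^2=2\sum a_j$ and $u=\frac12\sum a_j^2$. For $y\geq 0$ the function

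$$\omega(y)=y-\log(1+y)$$

lies between $y^2/[2(1+y)]$ and $y^2/2$. This gives (a).

The bounds in (b) are the skeleton inequalities (A1) for a single site. The identity is the integration by parts $\langle\mu^2\phi^2+4g\phi^4\rangle_\rho=1$.

Translating $\rho$ by $\zeta$ costs relative entropy $\tfrac12\hat\mu^2\zeta^2+g\zeta^4$, which is the first bound in (c). Part (a) gives $I_4\geq0$. Now rescale to $\sigma=1$, so that $a_j\leq\frac12$ and $u\leq\frac18$. Then $\psi'(J)=J-4uJ^3(1+O(J^2))$. Inverting and integrating gives the expansion of $I_4$, and hence $I_4\lesssim g\zeta^4$ for small $\zeta$. For the remaining $\zeta$, use $I_4\leq48gu\zeta^2+g\zeta^4$.

For (d), start from

$$\ell=\langle\log\rho\rangle_\rho-\tfrac12\mu^2(s-\sigma^2)-g(3s^2-24u_p-3\sigma^4+24u)$$

and eliminate $\mu^2$ using (b). This gives Eq. (7) with its last term replaced by

$$j-24gu-48gu(s-\sigma^2)/\sigma^2,$$

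where $j$ is the relative entropy of $\rho$ with respect to the Gaussian of the same variance. The final term is $o(\hat g^2)$.

At $\sigma=1$, the quantity $j+g(3-24u)$ is the minimum of $KL(\cdot\|\mathcal N)+g\langle\phi^4\rangle$ at unit second moment. Its derivative in $g$ is therefore $3-24u$. Hence $j-24gu=-24\int_0^gu\,dg'=-(12+o(1))g^2$. ∎

### B. A bound on the gain

Let $P$ project onto $r$ leading eigenvectors of $C$, and put $\bar s=\operatorname{tr}(PC)/N$. Let $C_+$ be the positive part of $C-\sigma^2$, and let $\Omega=\omega(C_+/\sigma^2)$.

Given $W$, choose an orthogonal projection $R$ of rank $r$ whose range contains that of $C_+^{1/2}W$. Put $\Sigma=C_+^{1/2}RC_+^{1/2}$. Then $\operatorname{tr}\Sigma\leq N\bar s$ and $\Sigma_{xx}\leq s$.

**Lemma 3.** *Every machine satisfies*

$$\Gamma\leq N\bar s\,\big(\tfrac12\hat\mu^2+3gs\big), \tag{8}$$

$$\Gamma\leq\tfrac12\operatorname{tr}R\Omega+3g\sum_x\Sigma_{xx}^2+48N\hat g^2\bar s/\sigma^2. \tag{9}$$

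*Proof.* Let $\pi$ be the law of $\phi=\xi+\zeta$, where $\xi\sim\rho^{\otimes N}$ and $\zeta$ is an independent centred Gaussian with covariance $\Sigma$. Since $W^T\Sigma W=W^TC_+W$, we have $\langle|W^T\phi|^2\rangle_\pi\geq\operatorname{tr}W^TCW$. The Gibbs variational principle then gives

$$\Gamma\leq KL(\pi\|\rho^{\otimes N})=\tfrac12\hat\mu^2\operatorname{tr}\Sigma+3g\sum_x\Sigma_{xx}^2-\mathrm{MI}(\zeta;\phi),$$

where MI is the mutual information. Dropping it gives Eq. (8).

The entropy of $\zeta$ given $\phi$ is at most the Gaussian entropy of the error of its best linear estimator. Hence $\mathrm{MI}\geq\frac12\log\det(1+\Sigma/\sigma^2)$. Also, $\operatorname{tr}\omega(\Sigma/\sigma^2)=\operatorname{tr}\omega(RC_+R/\sigma^2)\leq\operatorname{tr}R\Omega$, by Jensen's inequality in an eigenbasis of $RC_+R$. With Lemma 2(b) this gives Eq. (9). ∎

### C. Leading order

**Lemma 4.** *Under the hypotheses of either theorem, $\sigma^2/s\to1$, $(u-u_p)/s^2\to0$ and $\hat g$ is bounded. For $d=2,3$, $\hat g\to0$.*

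*Proof.* Lemma 1 gives $\bar s/s\to0$. Rescale the field so that $s=1$. Then $\langle\phi_x^4\rangle_p$ tends to a limit in $(1,3]$, which equals $3$ for $d=2,3$. By continuity, some $\rho_*$ in our family has unit variance and this fourth moment. It is Gaussian for $d=2,3$.

The function $\ell_*(\mu^2,g)=\langle\log\rho\rangle_{\rho_*}$ is concave and upper semicontinuous, with unique maximum at $\rho=\rho_*$. It therefore decreases at least linearly at infinity. Moreover, $|\ell-\ell_*|=o(1)g$.

From $1\geq\mu^2\sigma^2+4g\sigma^4$ we get $\hat\mu^2\lesssim1+|\mu^2|+g$. Equation (8) now yields

$$\mathcal L/N\leq\ell_*(\mu^2,g)+o(1)(1+|\mu^2|+g).$$

The machine with $\rho=\rho_*$ and $W=0$ shows that $\sup\mathcal L/N\geq\max\ell_*-o(1)$. Hence the parameters of $\rho$ converge to those of $\rho_*$, and so do its moments. ∎

## IV. LEARNING THE COUPLING IN THREE DIMENSIONS

We prove Theorem 2 by computing $\sup\mathcal L$ up to $o(n)$.

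Let $C_F$ be the $r$th largest eigenvalue of $C$. Lemma 1 gives $C_F\to\infty$ and $\bar s\to0$. Since $r$ is odd, we can choose $P$ to be translation invariant. Put $\sigma_0^2=N(s-\bar s)/(N-r)$ and

$$C'=PC+\sigma_0^2(1-P),\qquad\mathcal L_G=-\tfrac12\log\det(2\pi eC').$$

These are the covariance and the likelihood of the best Gaussian machine [1,2]. Note that $C'(0)=s$.

### A. Lower bound

Multiply the Gaussian measure with covariance $C'$ by $e^{-gQ}$, where $Q=\sum_x(\phi_x^4-6s\phi_x^2+3s^2)$, and normalise. The result is a machine of the form (1), with $\mu^2=\sigma_0^{-2}-12gs$ and $WW^T=P(\sigma_0^{-2}-C^{-1})$. Its likelihood is

$$\mathcal L_G+24Ngu_p-\log\langle e^{-gQ}\rangle_{C'}.$$

Choose $g=u_p/s^4\asymp1/n$. By Appendix B, the logarithm is at most $12Ng^2\|C'\|_4^4+o(n)$.

The Hausdorff–Young inequality gives $\|C'\|_4-s\to0$, because $N^{-1}\operatorname{tr}(PC^{4/3})\lesssim(r/N)^{1/9}$. Therefore

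$$\sup\mathcal L\geq\mathcal L_G+12Nu_p^2/s^4-o(n). \tag{10}$$

### B. Upper bound

Consider machines as in Theorem 2. Put

$$\delta=\sigma^2-\sigma_0^2,\qquad B=R-P,\qquad X=-\operatorname{tr}B\Omega,\qquad y_x=(C_+^{1/2}BC_+^{1/2})_{xx}.$$

Here $X$ is the price of choosing the wrong modes, and $y$ is the resulting modulation of the local variance. By Lemma 4, $\delta\to0$. Direct evaluation gives, for some constant $b>0$,

$$-\frac N2\log2\pi\sigma^2-\frac{Ns}{2\sigma^2}+\frac12\operatorname{tr}P\Omega=\mathcal L_G-\frac{N-r}2\Big(\log\frac{\sigma^2}{\sigma_0^2}+\frac{\sigma_0^2}{\sigma^2}-1\Big)\leq\mathcal L_G-bN\delta^2.$$

Let $a=\bar s-r\sigma^2/N\in[0,\bar s]$. Then $\Sigma_{xx}=a+y_x$ and $s-\sigma^2=a-(1-r/N)\delta$. Since $\sum_xy_x=\operatorname{tr}BC_+\leq0$,

$$\sum_x\Sigma_{xx}^2-N(s-\sigma^2)^2\leq|y|^2+2N\bar s|\delta|.$$

Moreover, $6gN\bar s|\delta|\leq bN\delta^2+o(Ng^2)$. Combining Eqs. (7) and (9), we obtain

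$$\mathcal L\leq\mathcal L_G+N\big[24gu_p-(12+o(1))s^4g^2\big]-\tfrac12X+3g|y|^2. \tag{11}$$

The last term rewards weights that break translation invariance. We must show that it is negligible.

Write $\Omega_k$ for the eigenvalues of $\Omega$, and $\Omega_F$ for the one belonging to $C_F$. Since $R$ and $P$ are projections of equal rank,

$$X=\sum_k|\Omega_k-\Omega_F|\,|Be_k|^2.$$

Identities of this kind are familiar for perturbations of a Fermi sea [19]. Now $\Omega_k$ is a convex increasing function of $C_k$ that vanishes at zero, and $\Omega_F/C_F\asymp1$. Hence

$$\sum_k|C_k-C_F|\,|Be_k|^2\lesssim X\leq\operatorname{tr}P\Omega=o(N). \tag{12}$$

Put $\tau=(X/N)^{1/3}+n^{-3/5}$, which tends to zero. Let $\Pi$ project onto the shell of modes with $|C_k-C_F|\leq\tau C_F$. We claim that

$$(\Pi C)_{xx}=N^{-1}\operatorname{tr}\Pi C\lesssim\tau. \tag{13}$$

Modes with $|k|\leq n^{2/5}$ contribute $O(n^{-3/5})$. By Lemma 1, all other modes in the shell have $C_F\hat k^2=1+O(\tau)$, and so $|k|\asymp\Lambda\equiv n/\sqrt{C_F}=o(n)$. The two smaller components of such a $k$ can be chosen in $O(\Lambda^2)$ ways. A unit step in the largest component changes $C_F\hat k^2$ by at least a constant times $1/\Lambda$. There are thus $O(\Lambda^2(1+\tau\Lambda))$ such modes, each contributing $O(1/(n\Lambda^2))$. This proves Eq. (13).

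With $\Pi'=1-\Pi$, decompose

$$B=\Pi'B+(\Pi'B\Pi)^T+\Pi B\Pi.$$

The columns of $C_+^{1/2}$ and of $\Pi C_+^{1/2}$ have squared norm at most $s$. By the Cauchy–Schwarz inequality, each of the first two terms therefore contributes to $y$ a vector of squared norm at most

$$s\sum_{k\text{ outside the shell}}C_k|Be_k|^2\lesssim X/\tau.$$

Here we used Eq. (12) and the bound $C_k\leq2|C_k-C_F|/\tau$ outside the shell. The third term contributes $O(\tau)$ to each $y_x$, by Eq. (13) and $-1\leq B\leq1$.

Thus $|y|^2\lesssim X/\tau+N\tau^2$, and our choice of $\tau$ gives

$$|y|^4/N\lesssim X(X/N)^{1/3}+n^{3/5}=o(X)+o(n).$$

For any fixed $\eta>0$ we have $3g|y|^2\leq\eta Ng^2+9|y|^4/(4\eta N)$. The last two terms of Eq. (11) therefore sum to at most $o(Ng^2)+o(n)$.

Comparison with Eq. (10) yields

$$(g-u_p/s^4)^2\leq o(g^2)+o(n^{-2}).$$

By Lemma 1, $g/g_n\to Z$. This proves Theorem 2. ∎

## V. CONTINUUM LIMIT AT A FIXED NUMBER OF HIDDEN NODES

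We now fix an admissible $r$, on which constants may depend, and compute the gain up to $o(1)$. Let $O_0$ be the $N\times r$ matrix of the retained $e_k$. For large $n$ we have $P=O_0O_0^T$, and the spectrum of $C$ has a gap of order $n^2$ below the retained modes.

Let $\gamma$ be the centred Gaussian on $V_r$ with covariance $\mathsf c$. Write $\nu_t=\nu_{r,t}$ and

$$F(t)=KL(\nu_t\|\gamma)+t\Big\langle\int\Phi^4\Big\rangle_{\nu_t}.$$

Every distribution $\nu$ with second moments $\mathsf c$ and finite fourth moments satisfies

$$KL(\nu\|\gamma)+t\Big\langle\int\Phi^4\Big\rangle_\nu-F(t)=KL(\nu\|\nu_t). \tag{14}$$

Hence $F$ is strictly concave and $F'(t)=\langle\int\Phi^4\rangle_{\nu_t}$. Finally, put

$$\beta=\frac{n^2}{\sigma^2},\qquad\Gamma_0=\frac{N\bar s}{2\sigma^2}-\frac r2-\frac12\log\det(\beta\mathsf c).$$

### A. Weights on the infrared modes

**Lemma 5.** *Suppose that $\sigma^2/s\to1$. Then some choice of $W$ has $\Gamma\geq\Gamma_0-o(1)$. If also $n^{4-d}u/\sigma^8\to t>0$, some choice has $\Gamma=\Gamma_0+F(t)+o(1)$.*

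*Proof.* Note that $\beta\to\infty$. For a fixed symmetric $K$, take $W=n\sigma^{-2}O_0(\beta+K)^{-1/2}$. Then

$$\tfrac12\operatorname{tr}W^TCW=\frac{N\bar s}{2\sigma^2}-\tfrac12\operatorname{tr}K\mathsf c+o(1).$$

Substituting $h=(\beta+K)^{1/2}\Phi$ in Eq. (6) gives

$$\mathcal Z=\det\Big(\frac{\beta+K}{2\pi}\Big)^{1/2}\int_{V_r}d\Phi\;e^{-\frac12\Phi^TK\Phi-\mathcal D(\Phi)},\qquad\mathcal D(\Phi)=\sum_xD\big(\sigma^{-2}n^{1-d/2}\Phi(x/n)\big).$$

The first claim follows by taking $K=\mathsf c^{-1}$ and using $\mathcal D\geq0$.

For the second, take $K$ from Eq. (4). By Lemma 2(a), $\mathcal D\to t\int\Phi^4$ pointwise, and $\mathcal D\gtrsim|\Phi|^4/(1+n^{-d/2}|\Phi|^2)$. By dominated convergence, the integral tends to the normalisation of $\nu_t$. The logarithm of this normalisation is $\frac12\log\det(2\pi e\mathsf c)-F(t)-\frac12\operatorname{tr}K\mathsf c$, which gives the claim. ∎

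### B. Arbitrary weights

Use the polar decomposition $C^{1/2}W=OA$, with $O^TO=1$ and $A\geq0$. By rotating the hidden nodes, we may assume that $O_0^TO$ is symmetric and semipositive.

Let $\epsilon$ be the Frobenius norm of $O-O_0$, and put $X_0=N\bar s-\operatorname{tr}O^TCO$. The spectral gap gives

$$X_0\gtrsim n^2\operatorname{tr}P(1-OO^T)\geq\tfrac12n^2\epsilon^2. \tag{15}$$

We also need two bounds, valid for all $v\in\mathbb R^N$:

$$\|C^{1/2}v\|_\infty\leq\sqrt s\,|v|,\qquad\|C^{1/2}v\|_4^4\leq\|C\|_2^2\,|v|^4. \tag{16}$$

The first is the Cauchy–Schwarz inequality. For the second, note that for any vector $w$,

$$\sum_xw_x(C^{1/2}v)_x^2\leq|v|^2\Big(\sum_{x,x'}w_xw_{x'}C(x-x')^2\Big)^{1/2}\leq|v|^2\|C\|_2\,|w|.$$

We compare the machine with a trial distribution $\tilde q$, built from a distribution $\nu$ on $V_r$ and a symmetric $r\times r$ matrix $T$. We will take $\nu=\gamma$ or $\nu=\nu_t$. Draw $\Psi\sim\nu$ and set

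$$z=\mathsf c^{-1/2}\Psi,\qquad h=(1+A^2)^{1/2}z,\qquad\zeta=C^{1/2}OTz.$$

Then draw the $\phi_x$ independently from $\rho_{\zeta_x}$. We write $\mathbb E$ for the average over $\Psi$.

The law of $h$ has relative entropy $KL(\nu\|\gamma)+\frac12\operatorname{tr}A^2-\frac12\log\det(1+A^2)$ with respect to $\mathcal N$. Also, $\langle\phi^TWh\rangle_{\tilde q}=\operatorname{tr}TA(1+A^2)^{1/2}$. The chain rule for relative entropy therefore gives the exact identity

$$\begin{aligned}\Gamma+KL(\tilde q\|q)={}&\mathbb E\sum_xI(\zeta_x)+KL(\nu\|\gamma)\\&+\operatorname{tr}\big[A^2-TA(1+A^2)^{1/2}\big]-\tfrac12\log\det(1+A^2).\end{aligned} \tag{17}$$

**Lemma 6.** *For trained machines,*

$$\epsilon^2\lesssim(\log n+g\|C\|_2^2)/\beta\to0. \tag{18}$$

*For $T=1$, every finite family of the $\Phi_k$ under $\tilde q$ converges in law to the same family under $\nu$, and*

$$\Gamma+KL(\tilde q\|q)\leq\Gamma_0+\mathbb E\sum_xI_4(\zeta_x)+KL(\nu\|\gamma)+o(1). \tag{19}$$

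*Proof.* Changing $W$ at fixed $\rho$ cannot improve a trained machine by more than $o(1)$. Lemma 5 thus gives $\Gamma\geq N\bar s/2\sigma^2-O(\log n)$.

In Eq. (17) take $\nu=\gamma$ and $T=1-\tau vv^T$, with $v\in\mathbb R^r$ a unit vector and $0\leq\tau\leq1$. We use Lemma 2(c), Eq. (16) and $0\leq A(1+A^2)^{1/2}-A^2\leq\frac12$. This gives, uniformly in $v$ and $\tau$,

$$\frac{X_0+(2\tau-\tau^2)\,v^TO^TCOv}{2\sigma^2}\leq\tau\,v^TA^2v+O(\log n+g\|C\|_2^2).$$

The error is $o(\beta)$ by Lemmas 1 and 4. Taking $\tau=0$ and using Eq. (15) proves Eq. (18). It follows that $O^TCO/n^2\to\mathsf c$.

Taking $\tau>0$ arbitrarily small now gives $A^2\geq(1-o(1))\beta\mathsf c$. For $T=1$, the second line of Eq. (17) is then at most $-\frac r2-\frac12\log\det(\beta\mathsf c)+o(1)$. Since $\mathbb E|\zeta|^2\leq N\bar s$, Eq. (19) follows.

Given $\Psi$, the variance of $\Phi_k$ under $\tilde q$ is at most $1/\beta$, because $\psi''\leq\sigma^2$. Its mean is $n^{-1}C_k^{1/2}e_k^TOz$. This tends to $\Psi_k$ for retained modes and to zero for the others. ∎

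### C. Three and four dimensions

*Proof of Theorem 1(b,c).* We have $g\lesssim n^{d-4}$ and $n^{4-d}u/\sigma^8\to\lambda_*$. For $d=3$ this follows from Theorem 2 and Lemma 2(b). For $d=4$ it follows from Lemma 4.

Take $\nu=\nu_{\lambda_*}$ and $T=1$, and split $O=O_0+(O-O_0)$. Equations (16) and (18) give, for each $\Psi$,

$$n^{d-4}\sum_x\zeta_x^4\to\int\Psi^4,\qquad n^{d-4}\sum_x\zeta_x^4\lesssim|\Psi|^4. \tag{20}$$

This step is also valid for $d=2$. For $d\geq3$ we have in addition $\|\zeta\|_\infty\lesssim(n^{1-d/2}+\epsilon)|\Psi|\to0$. By Lemma 2(c) and dominated convergence,

$$\mathbb E\sum_xI_4(\zeta_x)\to\lambda_*F'(\lambda_*).$$

The right-hand side of Eq. (19) is therefore $\Gamma_0+F(\lambda_*)+o(1)$. By Lemma 5 this gain is attainable with the same $\rho$, so $KL(\tilde q\|q)\to0$. Pinsker's inequality and Lemma 6 complete the proof. ∎

*Proof of Corollary 3.* For the target, summing Eq. (A1) over all four sites gives $\lambda_R=\lambda[1+O(g_n\|C\|_2^2)]=\lambda+O(\lambda^2)$.

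For $\nu_t$, use the variable $z=\mathsf c^{-1/2}\Phi$. The action is $\frac12z^TK'z+tU(z)$, where $U$ is a nonnegative quartic form whose coefficients are bounded in terms of $r$ and $c_0$. The implicit function theorem gives $K'=1+O(t)$. At first order only $tU$ contributes to the fourth cumulant of $z_0$, which is $-24tc_0^2+O(t^2)$. Thus $\lambda_R=t+O(t^2)$, proving (a).

For (b), the proof of Lemma 4 applies with the comparison machine $\mu^2=1/s$, $g=g_n$, $W=0$. Hence $nu/\sigma^8\to\lambda$. The arguments of this section compare only machines with the same $\rho$, so they apply with $\lambda_*=\lambda$. ∎

## VI. TWO DIMENSIONS

Let $\gamma_0$ be the continuum free field of mass $m$, and put $U=\lambda\int{:}\Phi^4{:}$. We use the following standard facts [15]. The function $e^{-U}$ lies in $L^j(\gamma_0)$ for all finite $j$. The lattice free fields can be realised on the same probability space, in such a way that the lattice versions of $\Phi_k$, $\int{:}\Phi^2{:}$, $U$ and $e^{-U}$ converge in all these spaces.

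The continuum target is $p_\infty\propto e^{-U}\gamma_0$. Since it is equivalent to $\gamma_0$, all $c_k$ are positive, and every mode eventually belongs to $V_r$.

For any choice of Wick constant, $\langle\phi^4\rangle-3\langle\phi^2\rangle^2=\langle{:}\phi^4{:}\rangle-3\langle{:}\phi^2{:}\rangle^2$. It follows that $s=w_n+O(1)$ and

$$-24u_p\to\kappa\equiv\Big\langle\int{:}\Phi^4{:}\Big\rangle_{p_\infty}-3\Big\langle\int{:}\Phi^2{:}\Big\rangle_{p_\infty}^2. \tag{21}$$

### A. Removing the cutoff

Put $s_r=\operatorname{tr}\mathsf c=\lim_n\bar s$.

**Lemma 7.** *For large admissible $r$, the equation $F'(\lambda_r)=3s_r^2+\kappa$ has a unique solution $\lambda_r>0$. As $r\to\infty$, $\lambda_r\to\lambda$ and $KL(p_r\|\nu_{r,\lambda_r})\to0$.*

*Proof.* Let $\Phi^{(r)}$ be the projection of $\Phi$ on $V_r$. The integrated Wick powers of $\Phi^{(r)}$ are the conditional expectations, under $\gamma_0$, of those of $\Phi$. They therefore converge in every $L^j$. In particular,

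$$\kappa_r\equiv\Big\langle\int\Phi^4\Big\rangle_{p_r}-3s_r^2\to\kappa.$$

Let $H_r(t)=KL(p_r\|\nu_{r,t})$. By Eq. (14), $H_r$ is strictly convex. The equation for $\lambda_r$ says that it minimises $H_r(t)+t(\kappa-\kappa_r)$.

We first show that $H_r(\lambda)\to0$. Put $U_r=\lambda\int{:}(\Phi^{(r)})^4{:}$ and $\pi^{(r)}\propto e^{-U_r}\gamma_0$. By Jensen's inequality, $e^{-U_r}$ is bounded in every $L^j$, so $KL(p_\infty\|\pi^{(r)})\to0$. The marginal $\pi_r$ of $\pi^{(r)}$ on $V_r$ has a density as in Eq. (4), with $t=\lambda$ and some kernel $K$. Among all kernels, the one that matches the second moments minimises the divergence from $p_r$. Hence $H_r(\lambda)\leq KL(p_r\|\pi_r)\to0$.

Next we show that $\liminf H_r(t)>0$ for $t\ne\lambda$. Otherwise, along a subsequence, both $\nu_{r,t}$ and $\pi_r$ would approach $p_r$ in total variation. Then $\log(d\nu_{r,t}/d\pi_r)$ would tend to zero in probability under $p_\infty$, and hence under $\gamma_0$. This function is a polynomial of degree four, so by hypercontractivity it would tend to zero in $L^2(\gamma_0)$. But its Wick component of degree four is $(1-t/\lambda)U_r$, which has a nonzero limit.

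By convexity, the minimiser $\lambda_r$ therefore exists for large $r$ and tends to $\lambda$. Finally, $H_r(\lambda_r)\leq H_r(\lambda)+|\lambda-\lambda_r|\,|\kappa-\kappa_r|\to0$. ∎

### B. Continuum limit

*Proof of Theorem 1(a).* Fix $r$ as in Lemma 7, and put

$$\mathcal L_0=-\frac N2\log2\pi e(s-\bar s)-\frac r2-\frac12\log\det\frac{n^2\mathsf c}{s}.$$

For a lower bound, choose $\sigma^2=s-\bar s$ and $g=\lambda_r/N$. Then $N\hat g^2\to0$. Equations (7) and (21) and Lemma 5 give

$$\sup\mathcal L\geq\mathcal L_0+F(\lambda_r)-\lambda_r(\kappa+3s_r^2)-o(1)=\mathcal L_0+KL(\nu_{\lambda_r}\|\gamma)-o(1). \tag{22}$$

Now consider trained machines, and put $\delta=\sigma^2-(s-\bar s)$, which is $o(s)$. Apply Eq. (19) with $\nu=\nu_t$, for a fixed $t>\lambda_r$. By Lemma 2(b,c) and Eq. (20),

$$\mathbb E\sum_xI_4(\zeta_x)\leq Ng\,[F'(t)+o(1)]+o(N\hat g^2).$$

The first two terms of Eq. (7) are at most $-\frac12\log2\pi e(s-\bar s)-\bar s/(2\sigma^2)-\delta^2/(5s^2)$. Moreover,

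$$-3g(s-\sigma^2)^2\leq-3g\bar s^2+\frac{\delta^2}{5s^2}+45g^2s^2\bar s^2.$$

The last term is $o(\hat g^2)$, because $s\to\infty$. Collecting these bounds,

$$\mathcal L+KL(\tilde q\|q)\leq\mathcal L_0+KL(\nu_t\|\gamma)+Ng\,[F'(t)-3s_r^2-\kappa+o(1)]-11N\hat g^2+o(1).$$

The bracket is eventually negative, since $F'$ is strictly decreasing. Comparison with Eq. (22) gives

$$\limsup_nKL(\tilde q\|q)\leq KL(\nu_t\|\gamma)-KL(\nu_{\lambda_r}\|\gamma).$$

As $t\downarrow\lambda_r$, the right-hand side tends to zero and $\nu_t\to\nu_{\lambda_r}$. Pinsker's inequality and Lemma 6 give the stated convergence. The remaining assertions are those of Lemma 7. ∎

## VII. CONCLUSION

We have determined the continuum limit of the RBM with quartic visible nodes and Gaussian hidden nodes, trained on $\phi^4$ theory. The cutoff found for free fields in Ref. [1] survives interactions, and the propagator below it is learnt exactly. In two dimensions the target is recovered when the cutoff is removed. In three dimensions the coupling is multiplied by the lattice constant $Z$, and in four dimensions, at weak coupling, a spurious interaction remains at fixed $N_h$.

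Agreement of two-point functions therefore does not establish that a generative model describes the intended theory. Making a parameter learnable can even do harm: in three dimensions, holding $g$ at its true value gives the right coupling, while training it gives a higher likelihood and the wrong coupling.

Several questions remain open. We have not constructed the limit $r\to\infty$ of $\nu_{r,\lambda_*}$ for $d=3,4$, and our error bound in Corollary 3(a) is not uniform in $r$. For $d=4$ one expects the spurious interaction to fade logarithmically in that limit. We have also not treated finite data sets, gradient dynamics, node-dependent potentials or non-Gaussian hidden nodes.

## APPENDIX A: BOUNDS ON THE TARGET THEORY

We use three published inequalities for the measure (2).

* Griffiths' inequality gives $C(x)\geq0$, and hence $C_k\leq C_0$.
* The infrared bound [20] gives $C_k\leq1/\hat k^2$ for $k\neq0$.
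* The skeleton inequalities [13] bound the connected four-point function $U_4$, as follows.

For any finite ferromagnet with quartic coupling $g$ and arbitrary bare mass,

$$0\leq U_4(x_1,\ldots,x_4)+24g\sum_z\prod_iC_{x_iz}\lesssim g^2\sum_{\text{pairings}}\sum_{y,z}C_{x_1y}C_{x_2y}C_{yz}^2C_{zx_3}C_{zx_4}, \tag{A1}$$

with an absolute constant.

*Proof of Lemma 1.* The general bounds follow from the first two inequalities and Parseval's identity. The statements for $d=2$ were derived at Eq. (21), since $w_n\asymp\log n$.

The Hausdorff–Young inequality gives $\|C\|_3^3\lesssim\log^2n$ for $d=3$ and $\|C\|_3\lesssim1$ for $d=4$. In the latter case the zero mode contributes $o(1)$, so the constant is absolute.

Let $\hat m^2=m_n^2+12g_ns$. The average Hessian of the action is $-\Delta+\hat m^2$, so the Cramér–Rao inequality gives $C_k^{-1}\leq\hat k^2+\hat m^2$. The Schwinger–Dyson equation at zero momentum and Eq. (A1) give

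$$\hat m^2C_0=1-4g_n\sum_xU_4(0,0,0,x)\leq1+96g_n^2C_0\|C\|_3^3.$$

For $d=3$ this yields $\hat m^2\lesssim n^{-2}\log^2n$, which proves the bound on $C_k^{-1}$. For $d=4$ it yields $\hat m^2\lesssim1$, and hence $s\asymp1$.

At coinciding points, Eq. (A1) and Young's convolution inequality give

$$u_p=g_n\|C\|_4^4+O(g_n^2\|C\|_3^6).$$

For $d=4$ and small $\lambda$, this shows that $u_p\asymp\lambda$.

For $d=3$, regard $C_k$ as a step function of $\theta=2\pi k/n$. It converges almost everywhere to the Fourier transform of $G$. It is dominated by a multiple of $|\theta|^{-2}$, so it also converges in $L^{4/3}$. Approximating the limit by trigonometric polynomials and using the Hausdorff–Young inequality, we find $s\to G(0)$ and $\|C\|_4\to\|G\|_4$. Hence $u_p/(g_ns^4)\to Z$. ∎

## APPENDIX B: ULTRAVIOLET STABILITY

The following is a coarse version of the variational estimate of Barashkov and Gubinelli [11]. It needs only an upper bound on the covariance, and therefore allows a sharp cutoff.

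**Lemma 8.** *Let $d=3$ and $g\asymp1/n$. Let $C'$ be a translation-invariant covariance with $0<C'_k\lesssim n^2/(1+|k|^2)$, and let $Q=\sum_x{:}\phi_x^4{:}$ be Wick ordered with respect to $C'$. Then*

$$\log\langle e^{-gQ}\rangle_{C'}\leq12Ng^2\|C'\|_4^4+o(n).$$

*Proof.* By Föllmer's representation of relative entropy [21], there are a standard Brownian motion $B_\tau$ in $\mathbb R^N$ and an adapted drift $v_\tau$ with the following properties. Put

$$Y_\tau=C'^{1/2}B_\tau,\qquad Y=Y_1,\qquad\Theta=C'^{1/2}\int_0^1v_\tau d\tau,\qquad\mathcal E=\mathbb E\int_0^1|v_\tau|^2d\tau.$$

Then $Y+\Theta$ has the interacting distribution, and $\mathcal E/2$ is its relative entropy with respect to the Gaussian. Thus

$$-\log\langle e^{-gQ}\rangle_{C'}=\frac{\mathcal E}2+g\,\mathbb E\sum_x\big(4{:}Y^3{:}\,\Theta+6{:}Y^2{:}\,\Theta^2+4Y\Theta^3+\Theta^4\big)_x. \tag{B1}$$

The bound on $C'$ gives $\mathbb E|\nabla\Theta|^2\lesssim\mathcal E$. Fix a small $\eta>0$, on which the $O(\cdot)$ terms below may depend. We estimate the three mixed terms in turn.

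*Term linear in $\Theta$.* The process ${:}Y_\tau^3{:}$ is a martingale, and $\mathbb E|C'^{1/2}{:}Y_\tau^3{:}|^2=6\tau^3N\|C'\|_4^4$. By the Cauchy–Schwarz inequality, this term is at least $-(24Ng^2\|C'\|_4^4\,\mathcal E)^{1/2}$.

*Quadratic term.* Write ${:}Y^2{:}=f_0+\nabla^*f$, where $f_0$ is the spatial average and $f=\nabla(-\Delta)^{-1}({:}Y^2{:}-f_0)$. The covariance $2C'(x)^2$ has Fourier transform $O(n/(1+|k|))$. Hence $\mathbb Ef_0^2\lesssim n^{-2}$ and $\mathbb E|f_x|^2\lesssim\log n$.

By Hölder's and Young's inequalities, the modulus of this term before averaging is at most

$$\eta|\nabla\Theta|^2+\eta g\|\Theta\|_4^4+O\big(gNf_0^2+g^3\|f\|_4^4\big).$$

By hypercontractivity, the remainder has expectation $O(\log^2n)$.

*Cubic term.* Write $Y=Y_<+\nabla^*f'$, where $Y_<$ contains the modes $|k|\leq n^{1/4}$ and $f'=\nabla(-\Delta)^{-1}(Y-Y_<)$. On a single site, $Y_<$ has variance $O(n^{-3/4})$ and $f'$ has variance $O(n^{3/4})$. The modulus of this term before averaging is at most

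$$\eta g\|\Theta\|_4^4+O\big(g\|Y_<\|_4^4+g\|f'\|_\infty^2|\nabla\Theta|^2\big).$$

Here $g\,\mathbb E\|Y_<\|_4^4\lesssim n^{1/2}$. On the event $\|f'\|_\infty^2\leq n^{7/8}$, the coefficient of $|\nabla\Theta|^2$ tends to zero.

The complementary event has probability $O(Ne^{-bn^{1/8}})$ for some $b>0$. There we use the bound $\eta g\|\Theta\|_4^4+O(g\|Y\|_4^4)$ instead. Its remainder contributes $o(1)$ to the expectation.

The multiples of $\eta g\|\Theta\|_4^4$ are absorbed by the last term of Eq. (B1). Therefore, with $b'$ independent of $\eta$,

$$-\log\langle e^{-gQ}\rangle_{C'}\geq\frac{1-b'\eta}2\,\mathcal E-\big(24Ng^2\|C'\|_4^4\,\mathcal E\big)^{1/2}-o(n)\geq-\frac{12Ng^2\|C'\|_4^4}{1-b'\eta}-o(n).$$

The Hausdorff–Young inequality gives $Ng^2\|C'\|_4^4\lesssim n$. Letting $\eta\to0$ proves the lemma. ∎
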